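\documentclass[onecolumn,journal]{IEEEtran}

\usepackage{amsfonts,amssymb,amsmath,amsthm,bm,cite}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Lk}[1]{\lVert#1\rVert_{L^{2k}}}
\def\R{\mathbb{R}}
\def\cN{\mathcal{N}}
\def\va{\bm{a}} \def\vb{\bm{b}} \def\vg{\bm{g}} \def\vh{\bm{h}}
\def\vu{\bm{u}} \def\vx{\bm{x}} \def\vz{\bm{z}}
\def\vB{\bm{B}} \def\vC{\bm{C}} \def\vI{\bm{I}} \def\vM{\bm{M}}
\def\vU{\bm{U}} \def\vV{\bm{V}} \def\vW{\bm{W}} \def\vX{\bm{X}}
\def\vY{\bm{Y}} \def\tX{\widetilde{\bm{X}}}
\def\vSigma{\bm{\Sigma}} \def\vLambda{\bm{\Lambda}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Covariance Matrix Estimation from Linearly-Correlated Gaussian
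Samples: A Proof with One Test Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sample covariance matrix of linearly-correlated Gaussian samples is a
compound Wishart matrix. Cui, Zhang, and Liu bounded its deviation from the
mean in spectral norm by means of an $\varepsilon$-net, Bernstein's inequality,
and a union bound. This paper gives a shorter proof that uses none of these
tools and quotes no concentration or comparison theorem. We decouple the matrix
and apply it to a single Gaussian vector. The length of the result is
distributed exactly as a product of the lengths of three independent Gaussian
vectors, whose moments are bounded by one integration by parts. The tail and
expectation bounds both follow, with smaller constants. The same lines allow a
non-symmetric shape parameter and replace the signal dimension by the effective
rank of the covariance matrix.
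\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} procedures in array processing \cite{krim} and portfolio
management \cite{burda} take an estimated covariance matrix as their input. Their
reliability depends on how close the estimate built from $m$ samples in
dimension $n$ is to the true matrix.

For independent Gaussian or sub-Gaussian samples, a net argument shows that $m$
of order $n$ is enough \cite{vershynin}. Koltchinskii and Lounici \cite{kl}
replaced $n$ by the effective rank, using generic chaining. Van Handel
\cite[Section 5]{vanhandel} reproved their Gaussian expectation bound with a
comparison theorem, and Zhivotovskiy \cite{zhivotovskiy} obtained tail bounds
from the variational formula for relative entropy.

Linear correlation among the samples leads to a matrix $\vX\vB\vX^T/m$, where
$\vX$ has independent columns and $\vB$ is fixed. Soloveychik
\cite{soloveychik} and Paulin et al.\ \cite{paulin} bounded its deviation for
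Gaussian and for bounded entries, respectively, with extra logarithmic factors.
Cui, Zhang, and Liu \cite{czl} removed these factors for Gaussian samples and
symmetric $\vB$, and later treated sub-Gaussian samples and general $\vB$ with
unspecified constants \cite{zcl}. Both of their proofs test the matrix on
exponentially many vectors and need an exponential tail bound for each one. This
suggests a question:

\emph{Can a single test vector do the work of the whole net?}

It can, if the vector is Gaussian and one compares moments of order about $2n$.
Decoupling replaces the centered matrix by $\vU\vB\vV^T$, where $\vU$ and $\vV$
are independent copies of $\vX$. For an independent standard Gaussian vector
$\vg$,
\begin{equation}\label{eq:idea}
  \norm{\vU\vB\vV^T\vg}\ \overset{d}{=}\
  \norm{\vx}\,\norm{\vB\vh}\,\norm{\vx'},
\end{equation}
where $\vx,\vx'$ are distributed as a column of $\vX$, $\vh$ is standard
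Gaussian, and the three vectors are independent. No random matrix and no
supremum remains on the right side. The main theorem of \cite{czl} follows in
full by taking moments. The individual devices are known and are credited in
Remark~\ref{rem:credit}. The contribution here is their combination into a
short, self-contained proof.

Section~\ref{sec:problem} fixes the model and recalls the theorem to be proved.
Section~\ref{sec:main} states the results and compares the argument with earlier
ones, and Section~\ref{sec:conclusion} concludes. The complete proof of the main
theorem is in the two appendices.

\section{Problem Formulation}\label{sec:problem}

Throughout, $\vX=[\vx_1,\ldots,\vx_m]\in\R^{n\times m}$ has independent columns
with law $\cN(\bm0,\vSigma)$, and $\vSigma$ is positive definite. The data are
the columns of $\vY=\vX\vLambda$ for a deterministic $\vLambda\in\R^{m\times m}$,
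and $\vSigma$ is estimated by $\hat{\vSigma}=\vY\vY^T/m$. This is the case
$\vB=\vLambda\vLambda^T$ of the compound Wishart matrix
\begin{equation*}
  \vW=\frac1m\vX\vB\vX^T
\end{equation*}
with deterministic shape parameter $\vB\in\R^{m\times m}$.

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm
of a matrix, and $\norm{\cdot}_F$ for the Frobenius norm. For a random vector or
matrix $\bm Z$, put $\Lk{\bm Z}=(\E\norm{\bm Z}^{2k})^{1/(2k)}$. The effective
rank of $\vSigma$, rounded up, is
\begin{equation*}
  r=\big\lceil \tr(\vSigma)/\norm{\vSigma}\big\rceil,\qquad 1\le r\le n.
\end{equation*}

Our goal is to prove the following statement, which is not used as an input
anywhere below.

\begin{proposition}[Theorem 1, \cite{czl}]\label{prop:czl}
Suppose that $\vB$ is symmetric. For every $\delta\ge0$, with probability at
least $1-2\exp(-2\delta^2+2n\log3)$,
\begin{equation*}
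  \norm{\vW-\E\vW}\le
  \frac{32\norm{\vB}_F\,\delta+64\norm{\vB}\,\delta^2}{m}\norm{\vSigma}.
\end{equation*}
In expectation,
\begin{equation*}
  \E\norm{\vW-\E\vW}\le
  \frac{72\norm{\vB}_F\sqrt n+282\norm{\vB}\,n}{m}\norm{\vSigma}.
\end{equation*}
\end{proposition}

\section{Covariance Matrix Estimation with One Test Vector}\label{sec:main}

The estimation error is the sum of a fluctuation and a bias. We treat the
fluctuation first, since it holds all of the difficulty.

\subsection{Concentration of the Compound Wishart Matrix}

\begin{theorem}\label{thm:main}
Let $\vB$ be any real $m\times m$ matrix. For every integer $k\ge r$,
\begin{equation}\label{eq:moment}
  \Lk{\vW-\E\vW}\le
  7\,\frac{\norm{\vB}_F\sqrt k+\norm{\vB}\,k}{m}\norm{\vSigma}.
\end{equation}
Consequently, for every $\delta\ge\sqrt r$, with probability at least
$1-\exp(-2\delta^2)$,
\begin{equation}\label{eq:tail}
  \norm{\vW-\E\vW}\le
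  \frac{27\norm{\vB}_F\,\delta+39\norm{\vB}\,\delta^2}{m}\norm{\vSigma},
\end{equation}
and in expectation,
\begin{equation}\label{eq:mean}
  \E\norm{\vW-\E\vW}\le
  7\,\frac{\norm{\vB}_F\sqrt r+\norm{\vB}\,r}{m}\norm{\vSigma}.
\end{equation}
\end{theorem}
\begin{proof}
The argument is given in Appendix~\ref{app:main}.
\end{proof}

\begin{remark}[Proposition~\ref{prop:czl} follows in full]\label{rem:full}
Since $r\le n$, \eqref{eq:mean} implies the expectation bound of
Proposition~\ref{prop:czl}. For $\delta\ge\sqrt r$, \eqref{eq:tail} gives its
tail bound with a smaller threshold and a smaller failure probability. For
$0\le\delta<\sqrt r$ we have $\delta^2<n\log3$, so
$1-2\exp(-2\delta^2+2n\log3)$ is negative and there is nothing to prove.
\end{remark}

\begin{remark}[Why one vector suffices]
A standard Gaussian vector in $\R^n$ typically has length about $\sqrt n$, while
its component along the top singular direction of a given matrix is of order
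one. High moments close this gap. In $L^{2k}$ that component has norm at least
$\sqrt{k/e}$, and the whole vector has norm at most $\sqrt{n+k}$. Once $k\ge n$,
the two differ by a factor of at most $\sqrt{2e}$.
\end{remark}

\begin{remark}[Earlier proofs]
The proof in \cite{czl} first reduces to $\vSigma=\vI_n$ and diagonal $\vB$. It
then needs the volume bound for a net, the approximation of the norm on that net,
a moment generating function estimate for squares, Bernstein's inequality, a
union bound, and an integration of the tail. The two scalar estimates can be
replaced by a citation of the chi-square bound of Laurent and Massart \cite{lm},
or of the Hanson--Wright inequality as in \cite{zcl}. That moves this part of the
work elsewhere and leaves the net in place.

The net-free proofs in \cite{vanhandel} and \cite{zhivotovskiy} are written for
independent samples, and each substitutes another tool. Van Handel decouples and
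then invokes a Gaussian comparison theorem; a tail bound requires a separate
concentration inequality. Zhivotovskiy uses the entropy duality formula, a
choice of prior and posterior distributions, a computation of their divergence,
and a sub-exponential moment generating function bound.

Of all these steps, the present proof keeps only decoupling, which is a
polarization identity. The geometry is reduced to the inequality
$\norm{\vM\vg}\ge|\vu^T\vM\vg|$ for a unit vector $\vu$. The remaining estimate,
Fact~\ref{fact}, concerns the uncentered length of a Gaussian vector, so no
concentration around a mean has to be proved even for scalars.
\end{remark}

\begin{remark}[Origin of the ingredients]\label{rem:credit}
Decoupling by a rotation of two independent copies is a standard Gaussian device.
For decoupling in covariance estimation, see Levina and Vershynin \cite{lv},
Soloveychik \cite{soloveychik}, and van Handel \cite{vanhandel}. The observation
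that independent Gaussian matrices multiply the length of a vector by
independent factors is classical in the study of random matrix products
\cite{cn}. Fact~\ref{fact} is also standard.

The closest work in method is that of Dartois and McKenna \cite{dm}, who bound
injective norms of random tensors through high moments of their values at random
vectors. Step 2 of our proof is a one-vector form of the matrix case of their
Lemma 2.2, which they relate to the lower bounds of Lata{\l}a \cite{latala} for
Gaussian chaoses. Their bounded-rank model includes a complex, isotropic analogue
of $\vU\vV^T$, but their models have no shape or scale parameter. Here the test
vector is applied after decoupling, and \eqref{eq:idea} separates $\vB$ from
$\vSigma$ exactly. We know of no earlier proof of Proposition~\ref{prop:czl}
along these lines.
\end{remark}

\subsection{Estimation Error for Linearly-Correlated Gaussian Samples}

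Adding the bias gives the error of the estimator.

\begin{theorem}\label{thm:est}
Put $\vB=\vLambda\vLambda^T$. For every $\delta\ge\sqrt r$, with probability at
least $1-\exp(-2\delta^2)$,
\begin{equation*}
  \norm{\hat{\vSigma}-\vSigma}\le
  \left(\left|\frac{\tr(\vB)}{m}-1\right|
  +\frac{27\norm{\vB}_F\,\delta+39\norm{\vB}\,\delta^2}{m}\right)\norm{\vSigma}.
\end{equation*}
In expectation,
\begin{equation*}
  \E\norm{\hat{\vSigma}-\vSigma}\le
  \left(\left|\frac{\tr(\vB)}{m}-1\right|
  +7\,\frac{\norm{\vB}_F\sqrt r+\norm{\vB}\,r}{m}\right)\norm{\vSigma}.
\end{equation*}
\end{theorem}
\begin{proof}
The columns of $\vX$ are independent and centered, so
$\E\hat{\vSigma}=\frac1m\sum_{i,j}B_{ij}\E[\vx_i\vx_j^T]
=\frac{\tr(\vB)}{m}\vSigma$. Hence
\begin{equation*}
  \norm{\hat{\vSigma}-\vSigma}\le
  \left|\frac{\tr(\vB)}{m}-1\right|\norm{\vSigma}
  +\norm{\hat{\vSigma}-\E\hat{\vSigma}},
\end{equation*}
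and Theorem~\ref{thm:main} applies to the last term.
\end{proof}

\begin{corollary}\label{cor}
If $\vB=\vLambda\vLambda^T$ has trace $m$, then the bounds \eqref{eq:tail} and
\eqref{eq:mean} hold for $\norm{\hat{\vSigma}-\vSigma}$.
\end{corollary}

By the reasoning of Remark~\ref{rem:full}, these statements contain Theorem 2
and Corollary 1 of \cite{czl}.

\subsection{Examples}

We revisit the three models of \cite{czl}. Each has $\tr(\vB)=m$, so
Corollary~\ref{cor} applies.

\begin{example}[Independent samples]
For $\vB=\vI_m$,
\begin{equation*}
  \E\norm{\hat{\vSigma}-\vSigma}\le
  7\left(\sqrt{\frac rm}+\frac rm\right)\norm{\vSigma}.
\end{equation*}
This is the Euclidean case of the upper bound of Koltchinskii and Lounici
\cite[Theorem 4]{kl}, with an explicit constant.
\end{example}

\begin{example}[Partially correlated samples]
Let $B_{ij}=\theta^{|i-j|}$ with $0<\theta<1$. Summing geometric series along
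each row gives $\norm{\vB}\le(1+\theta)/(1-\theta)$ and
$\norm{\vB}_F^2\le m(1+\theta^2)/(1-\theta^2)$. Therefore
\begin{equation*}
  \E\norm{\hat{\vSigma}-\vSigma}\le
  7\left(\sqrt{\frac{1+\theta^2}{1-\theta^2}\cdot\frac rm}
  +\frac{1+\theta}{1-\theta}\cdot\frac rm\right)\norm{\vSigma}.
\end{equation*}
For fixed $\theta$, a given relative accuracy is reached with $O(r)$ samples.
\end{example}

\begin{example}[Totally correlated samples]
If every entry of $\vB$ is one, then $\norm{\vB}_F=\norm{\vB}=m$, and the
expected error is at most $7(\sqrt r+r)\norm{\vSigma}$. Here $\hat{\vSigma}$ has
the law of $\vx_1\vx_1^T$, so the expected error is at least
$\tr(\vSigma)-\norm{\vSigma}\ge(r-2)\norm{\vSigma}$. Thus the term linear in $r$
in \eqref{eq:mean} cannot be dropped.
\end{example}

\section{Conclusion}\label{sec:conclusion}

The concentration theorem for compound Wishart matrices reduces to a moment
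bound for the length of a Gaussian vector. The reduction takes one decoupling
and one test vector, and it yields the tail and expectation bounds of \cite{czl}
together. The constants have not been optimized. Gaussianity enters through exact
distributional identities, so the argument as written does not cover the
sub-Gaussian samples of \cite{zcl}. An equally short treatment of that case would
be of interest.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

One elementary fact is needed. It is proved in Appendix~\ref{app:fact}.

\begin{fact}\label{fact}
If $\vz\sim\cN(\bm0,\vC)$ with $\vC$ positive semidefinite, then
$\Lk{\vz}^2\le\tr(\vC)+k\norm{\vC}$ for every integer $k\ge1$.
\end{fact}

Fix an integer $k\ge r$. Let $\tX$ be a copy of $\vX$, and let
$\vg\sim\cN(\bm0,\vI_n)$, $\vh\sim\cN(\bm0,\vI_m)$, and
$\vx\sim\cN(\bm0,\vSigma)$, with $\vX,\tX,\vg,\vh,\vx$ independent.

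\begin{itemize}
\item[1)] \textbf{Decoupling}. The matrices $\vU=(\vX+\tX)/\sqrt2$ and
$\vV=(\vX-\tX)/\sqrt2$ are jointly Gaussian and uncorrelated, and each has the
law of $\vX$. They are thus independent copies of $\vX$. Expanding the products
gives
\begin{equation*}
  \vX\vB\vX^T-\tX\vB\tX^T=\vU\vB\vV^T+\vV\vB\vU^T.
\end{equation*}
The conditional mean of the left side given $\vX$ is $m(\vW-\E\vW)$, and the two
terms on the right have the same law. By Jensen's inequality and the triangle
inequality,
\begin{equation}\label{eq:step1}
  m\Lk{\vW-\E\vW}\le2\Lk{\vU\vB\vV^T}.
\end{equation}

\item[2)] \textbf{One test vector}. For a fixed $\vM\in\R^{n\times n}$, choose a
unit vector $\vu$ with $\norm{\vM^T\vu}=\norm{\vM}$. Then
$\norm{\vM\vg}\ge|\vu^T\vM\vg|$ and $\vu^T\vM\vg\sim\cN(0,\norm{\vM}^2)$, so
\begin{equation*}
  \E\norm{\vM\vg}^{2k}\ge 1\cdot3\cdots(2k-1)\,\norm{\vM}^{2k}
  \ge k!\,\norm{\vM}^{2k}\ge(k/e)^k\norm{\vM}^{2k}.
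\end{equation*}
Applying this to $\vM=\vU\vB\vV^T$, conditionally on $(\vU,\vV)$, we get
\begin{equation}\label{eq:step2}
  \Lk{\vU\vB\vV^T}\le\sqrt{e/k}\;\Lk{\vU\vB\vV^T\vg}.
\end{equation}

\item[3)] \textbf{Factorization}. The columns of $\vU$ and $\vV$ are independent
with law $\cN(\bm0,\vSigma)$. Hence, for fixed $\va\in\R^m$ and $\vb\in\R^n$,
\begin{equation*}
  \vU\va\overset{d}{=}\norm{\va}\,\vx,\qquad
  \vV^T\vb\overset{d}{=}\norm{\vSigma^{1/2}\vb}\,\vh.
\end{equation*}
Use the first identity conditionally on $(\vV,\vg)$, and then the second
conditionally on $\vg$:
\begin{equation}\label{eq:step3}
  \Lk{\vU\vB\vV^T\vg}=\Lk{\vx}\,\Lk{\vB\vV^T\vg}
  =\Lk{\vx}\,\Lk{\vB\vh}\,\Lk{\vSigma^{1/2}\vg}.
\end{equation}
The last three vectors have covariance matrices $\vSigma$, $\vB\vB^T$, and
$\vSigma$. Since $\tr(\vSigma)\le k\norm{\vSigma}$, Fact~\ref{fact} bounds each
outer factor by $\sqrt{2k\norm{\vSigma}}$ and the middle factor by
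$\norm{\vB}_F+\sqrt k\norm{\vB}$. Together, \eqref{eq:step1}--\eqref{eq:step3}
give
\begin{equation*}
  m\Lk{\vW-\E\vW}\le
  4\sqrt e\,\big(\norm{\vB}_F\sqrt k+\norm{\vB}\,k\big)\norm{\vSigma}.
\end{equation*}
As $4\sqrt e<7$, this proves \eqref{eq:moment}.

\item[4)] \textbf{Tail and expectation bounds}. Given $\delta\ge\sqrt r\ge1$,
take $k=\lceil\delta^2\rceil$, so that $r\le k\le2\delta^2$. By Markov's
inequality, $\norm{\vW-\E\vW}$ exceeds $e$ times the right side of
\eqref{eq:moment} with probability at most $e^{-2k}\le e^{-2\delta^2}$. Since
$7\sqrt2\,e<27$ and $14e<39$, this proves \eqref{eq:tail}. Finally,
\eqref{eq:mean} follows from \eqref{eq:moment} with $k=r$, because the $L^1$
norm is at most the $L^{2k}$ norm. \hfill$\square$
\end{itemize}

\section{Proof of Fact~\ref{fact}}\label{app:fact}

After a rotation, the coordinates $z_i$ are independent, and their variances
satisfy $c_i\le\norm{\vC}$ and $\sum_ic_i=\tr(\vC)$. Integration by parts gives
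$\E[z_if(\vz)]=c_i\E[\partial_if(\vz)]$ for every polynomial $f$. For an integer
$j\ge1$, take $f(\vz)=z_i\norm{\vz}^{2j}$ and sum over $i$:
\begin{equation*}
  \E\norm{\vz}^{2j+2}
  =\sum_ic_i\E\big[\norm{\vz}^{2j}+2j\,z_i^2\norm{\vz}^{2j-2}\big]
  \le\big(\tr(\vC)+2j\norm{\vC}\big)\E\norm{\vz}^{2j}.
\end{equation*}
Starting from $\E\norm{\vz}^2=\tr(\vC)$, iterating, and using the
arithmetic--geometric mean inequality, we obtain
\begin{equation*}
  \E\norm{\vz}^{2k}\le\prod_{j=0}^{k-1}\big(\tr(\vC)+2j\norm{\vC}\big)
  \le\big(\tr(\vC)+(k-1)\norm{\vC}\big)^k.
\end{equation*}
Taking $k$th roots proves the fact. \hfill$\square$

\begin{thebibliography}{15}

\bibitem{krim}
H.~Krim and M.~Viberg, ``Two decades of array signal processing research: the
parametric approach,'' \emph{IEEE Signal Process. Mag.}, vol.~13, no.~4,
pp.~67--94, 1996.

\bibitem{burda}
Z.~Burda, A.~Jarosz, M.~A. Nowak, J.~Jurkiewicz, G.~Papp, and I.~Zahed,
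``Applying free random variables to random matrix analysis of financial data.
Part I: The Gaussian case,'' \emph{Quant. Financ.}, vol.~11, no.~7,
pp.~1103--1124, 2011.

\bibitem{vershynin}
R.~Vershynin, ``Introduction to the non-asymptotic analysis of random
matrices,'' in \emph{Compressed Sensing: Theory and Applications}, Y.~Eldar and
G.~Kutyniok, Eds. Cambridge Univ. Press, 2012.

\bibitem{kl}
V.~Koltchinskii and K.~Lounici, ``Concentration inequalities and moment bounds
for sample covariance operators,'' \emph{Bernoulli}, vol.~23, no.~1,
pp.~110--133, 2017.

\bibitem{vanhandel}
R.~van Handel, ``Structured random matrices,'' arXiv:1610.05200, 2016.

\bibitem{zhivotovskiy}
N.~Zhivotovskiy, ``Dimension-free bounds for sums of independent matrices and
simple tensors via the variational principle,'' arXiv:2108.08198, 2021.

\bibitem{soloveychik}
I.~Soloveychik, ``Error bound for compound Wishart matrices,'' arXiv:1402.5581,
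2014.

\bibitem{paulin}
D.~Paulin, L.~Mackey, and J.~A. Tropp, ``Efron--Stein inequalities for random
matrices,'' \emph{Ann. Probab.}, vol.~44, no.~5, pp.~3431--3473, 2016.

\bibitem{czl}
W.~Cui, X.~Zhang, and Y.~Liu, ``Covariance matrix estimation from
linearly-correlated Gaussian samples,'' arXiv:1808.01123, 2018.

\bibitem{zcl}
X.~Zhang, W.~Cui, and Y.~Liu, ``Covariance matrix estimation from correlated
sub-Gaussian samples,'' arXiv:1910.07183, 2019.

\bibitem{lm}
B.~Laurent and P.~Massart, ``Adaptive estimation of a quadratic functional by
model selection,'' \emph{Ann. Stat.}, vol.~28, no.~5, pp.~1302--1338, 2000.

\bibitem{lv}
E.~Levina and R.~Vershynin, ``Partial estimation of covariance matrices,''
\emph{Probab. Theory Relat. Fields}, vol.~153, no.~3--4, pp.~405--419, 2012.

\bibitem{cn}
J.~E. Cohen and C.~M. Newman, ``The stability of large random matrices and their
products,'' \emph{Ann. Probab.}, vol.~12, no.~2, pp.~283--310, 1984.

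\bibitem{dm}
S.~Dartois and B.~McKenna, ``A moment-based approach to the injective norm of
random tensors,'' arXiv:2603.01342, 2026.

\bibitem{latala}
R.~Lata{\l}a, ``Estimates of moments and tails of Gaussian chaoses,''
\emph{Ann. Probab.}, vol.~34, no.~6, pp.~2315--2331, 2006.

\end{thebibliography}

\end{document}
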